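# Beyond the Ledermann Bound: Rational Solutions to the Frisch-Kalman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frisch-Kalman scheme determines the number of linear relations among $n$ noisy variables by minimizing a rank. When there are fewer than about $\sqrt n$ true relations, the minimization can create spurious ones. This paper shows that the barrier disappears for generic dynamic data if the relations are required to be difference equations of finite, but unrestricted, order. For almost every ARMA model of the true data with at least one lag and $r\le n-1$ inputs, and for all uncorrelated noise components with arbitrary spectral densities, the scheme applied to the exact spectrum returns exactly $n-r$ relations. The same holds for almost every state-space model with at least $(r-1)/2$ states, and this order is sharp for $r=n-1$. For the static problem, a formula that is rational in the covariance entries can produce $k$ relations on some nonempty open set of covariances if and only if $n\ge 2^k-1$. For complex-valued covariances, no such formula produces two relations.

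## I. Introduction

How many linear relations are hidden in a set of noisy measurements? The question is common to econometrics, psychometrics and system identification, and the scheme of Frisch [1] and Kalman [2] is its classical answer.

Suppose that the true data $\omega_1,\dots,\omega_n$ satisfy $k$ linear relations and are observed as $x_j=\omega_j+\delta_j$. The noise components are uncorrelated with each other and with the true data. The observed covariance is then $\Sigma=\Omega+\Delta$, where $\Omega$ has corank $k$ and $\Delta$ is diagonal. The scheme selects a decomposition in which $\Omega$ has the smallest rank. This minimization is NP-hard [3], and convex relaxations have been developed for it [4], [5], [6].

A more basic question is whether the smallest rank is the true one. A count due to Ledermann [7] shows that $k$ relations impose $k(k+1)/2$ conditions on the $n$ noise variances. If $k(k+1)/2>n$, the true decomposition is generically unique [8]. The guarantee of Zhao, Rantzer and Qiu [6] for a full ball of small noise covariances likewise requires $k(k+1)/2\ge n$. For much smaller $k$, the noise variances may be tuned to create relations that the true data do not satisfy.

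For stationary processes, the scheme is applied to the spectral density [9], [10], [11]. A count at each frequency replaces $k(k+1)/2$ by $k^2$, so the barrier remains. To our knowledge, the results that avoid it use additional information, such as white noise, known orders or higher-order statistics; see the survey [12].

In this paper, we study solutions that are rational, either in the frequency variable or in the data.

1. **Finite-order relations.** Suppose that only relations of finite order are counted. Then the scheme returns the true number $k\ge1$ of relations for almost every system in each of three standard dynamic model classes, whatever the noise spectra (Theorem 1). No inequality between $k$ and $\sqrt n$ is needed, and the order of the competing relations is not bounded.
2. **Both assumptions are needed.** For $k=1$, the number of states required in Theorem 1 cannot be lowered (Theorem 2). If infinite-order relations are admitted, the scheme can report $\lfloor\sqrt n\rfloor$ or more relations on an open set of systems that have only one (Theorem 3).
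3. **Closed-form solutions.** Few closed-form results are known for the static problem [5]. Spearman's formula gives two relations among three variables, and Wilson and Worcester [13] studied three relations among six. We prove that the largest number of relations that a rational formula can produce on an open set is exactly $\lfloor\log_2(n+1)\rfloor$ (Theorem 4). For complex-valued covariances, two relations are already impossible (Theorem 5).

Theorem 1 concerns exact spectra and the number of relations. It does not assert that the relations are unique, and it does not provide an algorithm.

The general tools come from algebraic geometry. We use the specialization of rational points [14], which underlies known constructions of families without sections [15], and a parity count of intersection numbers. Parity arguments for multiple eigenvalues appear in [16].

Section II fixes the notation and the problem. Section III proves the exact recovery theorem, and Section IV examines its assumptions. Section V treats closed-form solutions, and Section VI concludes.

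## II. Preliminaries

### A. Notation

Denote by $\mathbb S^n$, $\mathbb S^n_{++}$ and $\mathbb D^n$ the real symmetric, positive definite and diagonal $n\times n$ matrices. The corank of a square matrix is the dimension of its kernel. A real matrix $V$ is an isometry if $V^TV=I$. The all-ones vector is $\mathbf 1$, and the first unit vector is $e_1$.

Let $S$ be the skew-symmetric matrix with all entries above the diagonal equal to one. Its size is given by the context. Note that
$$S+\mathbf 1\mathbf 1^T\ \text{ is upper triangular with unit diagonal.}\tag{1}$$

For a matrix $X$ over the field $\mathbb R(z)$ of real rational functions, let $X^\sim(z)=X(1/z)^T$. On the unit circle, this is the conjugate transpose. A scalar $f$ is *even* if $f^\sim=f$ and *odd* if $f^\sim=-f$. If $f$ is real on the unit circle, then it is even.

A real vector is *generic* if its entries are algebraically independent over $\mathbb Q$. The other vectors lie in countably many algebraic hypersurfaces, so almost every vector is generic. A function in $\mathbb Q(\xi,z)$ is *regular at* $\xi^0$ if it can be written with a denominator $q$ such that $q(\xi^0,z)\not\equiv0$.

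### B. Frisch-Kalman Problem

For $\Sigma\in\mathbb S^n_{++}$, a matrix $\Delta\in\mathbb D^n$ is *feasible* if $\Sigma\ge\Delta\ge0$. The static problem is to minimize $\operatorname{rank}(\Sigma-\Delta)$ over feasible $\Delta$.

A *density* is an integrable, positive semidefinite matrix function on the unit circle with $\Sigma(\bar z)=\overline{\Sigma(z)}$, that is, the spectral density of a real stationary process. A *noise density* is a diagonal density. Identities between densities are understood almost everywhere.

**Definition 1.** Given a density $\Sigma$, consider all decompositions $\Sigma=\Omega+\Delta$ into a density $\Omega$ and a noise density $\Delta$.

- The *frequency-wise minimum rank* $\operatorname{mr}(\Sigma)$ is the least $r$ such that $\operatorname{rank}\Omega(z)\le r$ almost everywhere in some decomposition.
- A decomposition has $k$ *finite-order relations* if $\Omega V=0$ for some $V\in\mathbb R(z)^{n\times k}$ of rank $k$. The *finite-order minimum rank* $\operatorname{mr}_f(\Sigma)$ is $n$ minus the largest such $k$ over all decompositions.

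After denominators are cleared, $\Omega V=0$ says that the noise-free process obeys $k$ independent linear difference equations. Neither $\Omega$ nor $\Delta$ has to be rational. Clearly $\operatorname{mr}(\Sigma)\le\operatorname{mr}_f(\Sigma)$.

### C. Model Classes

The true data have density $WW^\sim$, where $W$ is an $n\times r$ transfer matrix and $1\le r\le n$. We consider three classes, each with fixed dimensions and orders.

**(M1)** State-space models with $m\ge(r-1)/2$ states:
$$W=D+C(zI-A)^{-1}B.$$

**(M2)** ARMA models with $p+q\ge1$:
$$W=(I+A_1z^{-1}+\dots+A_pz^{-p})^{-1}(B_0+\dots+B_qz^{-q}).$$

**(M3)** Constant loadings with autoregressive factors, where $p\ge1$:
$$W=F(I+A_1z^{-1}+\dots+A_pz^{-p})^{-1}.$$

The parameter $\theta$ lists all entries of the coefficient matrices. The stable models form an open set of parameters.

## III. Exact Recovery of the Number of Relations

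Partition $W$ into its first $r$ rows $W_1$ and its remaining rows $W_2$. Let $J$ be the $n\times r$ matrix whose first $r$ rows form $I$ and whose other rows equal $\mathbf 1^T$. We start with the only property of the model classes that is needed.

**Lemma 1.** *In each of (M1)–(M3), there are rational vectors $\theta^0,\theta^1$ and a nonzero odd $s\in\mathbb Q(z)$ with the following properties. The matrix $W$ is regular at $\theta^0$ and equals $J$ there. Its derivative at $\theta^0$ in the direction $\theta^1$ satisfies*
$$\dot W_1+\dot W_1^\sim=sS.$$

*Proof.* All coefficients and derivatives that are not mentioned are zero.

In (M2), take $B_0=J$. Take $\dot B_1=JS$ if $q\ge1$, and $\dot A_1=-JS\,[\,I\ \ 0\,]$ otherwise. In (M3), take $F=J$ and $\dot A_1=-S$. In these cases $\dot W_1=z^{-1}S$, so $s=z^{-1}-z$ works.

In (M1), the rank of the skew-symmetric matrix $S$ is at most $2\lfloor r/2\rfloor\le2m$. Hence $S=XY-(XY)^T$ for some $X\in\mathbb Q^{r\times m}$ and $Y\in\mathbb Q^{m\times r}$. Take
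$$A=-I,\quad C=JX,\quad D=J,\quad \dot B=Y,\quad \dot D=-JXY/2.$$
Then $\dot W_1=sXY$ with the odd function $s=(1-z)/(2+2z)$, and the claim follows. ∎

The point $\theta^0$ plays a purely algebraic role. It need not be stable or close to the true parameter. The next lemma transfers information from one special point to all generic points.

**Lemma 2.** *Let $T$ be an $r\times r$ matrix over $\mathbb Q(\xi,z)$ that is regular at a rational point $\xi^0$. Suppose that $T(\xi^0,z)$ is triangular and that each of its diagonal entries equals a nonzero odd function $s$. Let $\xi$ be generic. Then*
$$\operatorname{diag}(\alpha)\,T(\xi,z)+\operatorname{diag}(\beta)$$
*is nonsingular over $\mathbb R(z)$ for all even $\alpha_j,\beta_j\in\mathbb R(z)$ such that $(\alpha_j,\beta_j)\ne(0,0)$ for each $j$.*

*Proof.* We use Chevalley's extension theorem [17, Theorem 10.2]. It states that if $R$ is a subring of a field and $\mathfrak p$ is a prime ideal of $R$, then the field has a valuation ring $\mathcal O\supset R$ whose maximal ideal $\mathfrak m$ satisfies $\mathfrak m\cap R=\mathfrak p$.

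Since $\xi$ is generic, $R=\mathbb Q[\xi]\subset\mathbb R$ is a polynomial ring. Let $\mathfrak p$ be the ideal of the point $\xi^0$, and take $\mathcal O\subset\mathbb R$ as above. Denote reduction modulo $\mathfrak m$ by a hat. The field $\mathcal O/\mathfrak m$ contains $\mathbb Q$, and $\hat\xi=\xi^0$.

Each row may be multiplied by a nonzero scalar. Multiply row $j$ by $ff^\sim$, where $f$ is a common denominator of $\alpha_j$ and $\beta_j$. Both become even Laurent polynomials. Then divide them by one of their coefficients of least valuation. All their coefficients now lie in $\mathcal O$, and one equals $1$. Hence $\hat\alpha_j$ and $\hat\beta_j$ are even and not both zero.

Write $T=N/q$ with polynomials over $\mathbb Q$ and $q(\xi^0,z)\not\equiv0$. The determinant of $\operatorname{diag}(\alpha)N+q\operatorname{diag}(\beta)$ lies in $\mathcal O[z,z^{-1}]$. Its reduction is
$$q(\xi^0,z)^r\prod_{j=1}^r(\hat\alpha_js+\hat\beta_j).$$
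Here $\hat\alpha_js$ is odd and $\hat\beta_j$ is even, so their sum vanishes only if both do. Thus the reduction is nonzero, and so is the determinant. ∎

The degrees of $\alpha_j$ and $\beta_j$ do not enter the argument. This is why competing models of all orders can be excluded at once.

**Theorem 1.** *Let $W$ be a stable model in (M1), (M2) or (M3) with a generic parameter $\theta$. Then, for every noise density $\Delta$,*
$$\operatorname{mr}_f(WW^\sim+\Delta)=\min\{r,n-1\}.$$

*Proof.* Put $k=\max\{n-r,1\}$ and $Q=W_1W_1^\sim$. The matrix $W_1$ is invertible over $\mathbb R(z)$, because it is invertible at $\theta^0$ and $\theta$ is generic.

*Step 1: $k$ relations exist.* If $r<n$, the kernel of $W^\sim$ supplies them. If $r=n$, move $e_1e_1^T/[Q^{-1}]_{11}$ from $Q$ to the noise. What remains is a density that annihilates $Q^{-1}e_1$.

*Step 2: a competing model yields an even rational diagonal matrix.* Suppose that $WW^\sim+\Delta=\Omega'+\Delta'$ and $\Omega'V=0$, where $V$ has $k+1$ independent rational columns. Then $WW^\sim V=(\Delta'-\Delta)V$.

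If row $j$ of $V$ is nonzero, this equation shows that $[\Delta'-\Delta]_{jj}$ agrees almost everywhere with some $\lambda_j\in\mathbb R(z)$. This function is real on the unit circle, hence even. If row $j$ is zero, put $\lambda_j=0$. With $\Lambda=\operatorname{diag}(\lambda)$, we obtain
$$WW^\sim V=\Lambda V,\qquad \Lambda=\Lambda^\sim,\tag{2}$$
over $\mathbb R(z)$. We show that (2) is impossible.

*Step 3: selection of one relation.* Take $\theta^0,\theta^1,s$ from Lemma 1, and fix a real number $t$ that is transcendental over $\mathbb Q(\theta)$.

First let $r<n$, and put $H=W_2W_1^{-1}$ and $g=H^\sim e_1$. For $v=(v_1,v_2)$ in the column span of $V$ over $\mathbb R(z)$, the first $r$ rows of (2) give
$$w:=Q(v_1+H^\sim v_2)=\Lambda_1v_1,\tag{3}$$
where $\Lambda_1$ is the leading $r\times r$ block of $\Lambda$. The span has dimension $k+1$, so it contains some $v\ne0$ that satisfies the $k$ linear equations
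$$v_2=ts\,(\mathbf 1^Tw)\,e_1.$$
If $r=n$, then $v_2$ is absent from (3). In that case put $g=\mathbf 1$ and choose $v\neq0$ with $\mathbf 1^Tw=0$.

In both cases, the definition of $w$ yields
$$v_1=(I-tT)w,\qquad T:=\frac{I-Q^{-1}}{t}+s\,g\mathbf 1^T.$$
Moreover $w\ne0$, since otherwise $v=0$. Substituting into $w=\Lambda_1v_1$ gives
$$\big(t\Lambda_1T+I-\Lambda_1\big)w=0.\tag{4}$$

*Step 4: specialization.* Write $\theta=\theta^0+t\eta$. The vector $\xi=(t,\eta)$ is generic, and the entries of $T$ lie in $\mathbb Q(\xi,z)$.

Regard $\xi$ as a variable for the moment. Both $Q^{-1}$ and $g$ are regular at $\xi^0=(0,\theta^1)$. At $t=0$ we have $Q=I$ and $g=\mathbf 1$ for all $\eta$. Hence the numerators of $I-Q^{-1}$ are divisible by $t$, and $T$ is regular at $\xi^0$. By Lemma 1,
$$T(\xi^0,z)=\dot W_1+\dot W_1^\sim+s\mathbf 1\mathbf 1^T=s(S+\mathbf 1\mathbf 1^T).$$
By (1), Lemma 2 applies with $\alpha_j=t\lambda_j$ and $\beta_j=1-\lambda_j$. These functions are even and not both zero. So the matrix in (4) is nonsingular, which contradicts $w\neq0$. ∎

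For $r<n$, the theorem says that the number of inputs, or dynamic factors, is determined by the observed spectrum. For $r=n$ and $\Delta=0$, it says that almost every full-rank ARMA process with at least one lag needs $n-1$ factors in any factor model with rational spectra.

The exceptional set is a null set, and we do not claim that it is closed. It has a simple description once the competing order is bounded.

**Corollary 1.** *Fix one of the three classes and an integer $\nu$, and count only relations given by polynomial matrices $V$ of degree at most $\nu$. For all stable parameters outside one algebraic hypersurface, and for every noise density $\Delta$, no decomposition of $WW^\sim+\Delta$ has more than $\max\{n-r,1\}$ such relations.*

*Proof.* The degree of $\Lambda$ in (2) is now bounded as well. By the Tarski-Seidenberg theorem, the parameters for which (2) is solvable with $\operatorname{rank}V=k+1$ form a semialgebraic set. The preceding proof shows that this set is null, so it lies in a hypersurface. ∎

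## IV. Refined Analysis

We now examine the two assumptions of Theorem 1: enough dynamics in the true data, and finite order of the relations. The maps in the following lemma extend the adjoint of the operator $X\mapsto\operatorname{diag}(VXV^T)$ used in [6].

**Lemma 3.**

*(a) If $k(k+1)/2+km\le n$, there are an isometry $V\in\mathbb R^{n\times k}$ and a matrix $U\in\mathbb R^{n\times m}$ such that*
$$\Lambda\mapsto(V^T\Lambda V,\ U^T\Lambda V)$$
*maps $\mathbb D^n$ onto $\mathbb S^k\times\mathbb R^{m\times k}$.*

*(b) If $k^2\le n$, there are an isometry $V\in\mathbb R^{n\times k}$ and a matrix $U\in\mathbb R^{n\times k}$ with $V^TU=0$ such that*
$$\Lambda\mapsto(V^T\Lambda V,\ V^T\Lambda U-U^T\Lambda V)$$
*maps $\mathbb D^n$ onto all pairs of a symmetric and a skew-symmetric matrix.*

*Proof.* Each coordinate of either map has the form $\sum_j\lambda_jf(v^j,u^j)$, where $v^j$ and $u^j$ are the rows of $V$ and $U$. In (a), the polynomials $f$ are $v_av_b$ with $a\le b$, and all $u_av_b$. In (b), they are $v_av_b$ with $a\le b$, and $v_au_b-u_av_b$ with $a<b$.

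In each case there are at most $n$ polynomials, and they are linearly independent. Hence we can choose $n$ points at which their evaluation matrix has full rank. This gives surjectivity, which forces $\operatorname{rank}V=k$.

For invertible $K$, surjectivity is preserved by $V\mapsto VK$ in (a), and by $(V,U)\mapsto(VK,\ UK+VK')$ in (b). These changes give the normalizations. ∎

### A. The Order of the True System

**Theorem 2.** *Let $k\ge2$, $k(k+1)/2+km\le n$ and $r\ge n-k$. There is a nonempty open set of stable $n\times r$ state-space models $W$ with $m$ states such that*
$$\operatorname{mr}_f(WW^\sim+\Delta)\le n-k$$
*for every noise density $\Delta\ge I$.*

*Proof.* For a stable model and a constant $\Lambda\in\mathbb D^n$, let $P=APA^T+BB^T$. Then
$$WW^\sim+\Lambda=R+C(zI-A)^{-1}G+G^T(z^{-1}I-A^T)^{-1}C^T,$$
where $R=DD^T+CPC^T+\Lambda$ and $G=BD^T+APC^T$. Consider the map
$$\Psi:(A,B,C,D,\Lambda)\mapsto(A,C,R,G)$$
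for models with $n-k$ inputs.

Take $V,U$ from Lemma 3(a), and complete $V$ to an orthogonal matrix $[\,F\ \ V\,]$. Consider the point $A=0$, $B=U^TF$, $C=0$, $D=F$, $\Lambda=0$. With $A$ and $C$ held fixed, the differential there is
$$\dot R=\dot DF^T+F\dot D^T+\dot\Lambda,\qquad \dot G=\dot BF^T+U^TF\dot D^T.$$

Given $\dot R$ and $\dot G$, Lemma 3(a) supplies $\dot\Lambda$ with
$$V^T(\dot R-\dot\Lambda)V=0,\qquad U^T(\dot R-\dot\Lambda)V=\dot GV.$$
The first identity allows us to solve the equation for $\dot R$ by a choice of $\dot D$. The second then says that $\dot G-U^TF\dot D^T$ annihilates $V$, so this matrix has the form $\dot BF^T$. Hence $\Psi$ is a submersion at this point.

Append zero columns to $B$ and $D$ to obtain a model with $r$ inputs and the same $(A,C,R,G)$. Every model $W$ close to it satisfies $WW^\sim=W'W'^\sim+\Lambda$, where $W'$ has $n-k$ inputs and $\|\Lambda\|<1$. The decomposition $W'W'^\sim+(\Delta+\Lambda)$ has $k$ finite-order relations. ∎

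For $r=n-1$, the order condition in (M1) fails exactly when $2m+3\le n$. This is the hypothesis of Theorem 2 with $k=2$. Hence **the condition $m\ge(r-1)/2$ is sharp for $r=n-1$**. For $m=0$, the hypothesis of Theorem 2 is Ledermann's count.

### B. Comparison with the Frequency-Wise Scheme

**Theorem 3.** *Let $k\ge2$, $k^2\le n$ and $r\ge n-k$. There is a nonempty open set of $n\times r$ models $W=B_0+B_1z^{-1}$ such that*
$$\operatorname{mr}(WW^\sim+\Delta)\le n-k$$
*for every noise density $\Delta\ge I$.*

*Proof.* Take $V,U$ from Lemma 3(b), and complete $V$ to an orthogonal matrix $[\,F\ \ V\,]$. For Hermitian $X$ near $FF^T$, define the Schur complement
$$\Phi(X)=V^TXV-V^TXF(F^TXF)^{-1}F^TXV.$$
If $\Phi(X)=0$, then $X\ge0$ and $\operatorname{rank}X=n-k$.

Write $X=R-\Lambda+i\tau N$, where $R\in\mathbb S^n$, $\Lambda\in\mathbb D^n$, $\tau$ is real, and $N$ is real skew-symmetric. The real part of $\Phi$ is even in $\tau$, and the imaginary part is odd. Thus
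$$\big(\operatorname{Re}\Phi,\ \tau^{-1}\operatorname{Im}\Phi\big)\tag{5}$$
is analytic and even in $\tau$.

Set $R=FF^T$, $N=N_0:=UV^T-VU^T$ and $\tau=0$. The second component of (5) is then $\tilde V^TN_0\tilde V$, where
$$\tilde V=V-F(F^TXF)^{-1}F^TXV=V+FF^T\Lambda V+O(\|\Lambda\|^2).$$
Hence (5) equals
$$(-V^T\Lambda V,\ V^T\Lambda U-U^T\Lambda V)+O(\|\Lambda\|^2).$$

The linear part is surjective. Apply the implicit function theorem on a complement of its kernel. It gives an analytic zero $\Lambda(R,N,\tau)$ of (5) near $(FF^T,N_0,0)$, with $\|\Lambda\|<1$. By uniqueness, this zero is even in $\tau$.

Fix a small $t>0$. Let $B_0$ be close to $[\,F\ \ 0\,]$, and let $B_1/t$ be close to $[\,VU^TF\ \ 0\,]$. At $z=e^{i\varphi}$ we have $WW^\sim=R(\varphi)+i\tau N$, where
$$\tau=t\sin\varphi,\qquad N=(B_0B_1^T-B_1B_0^T)/t.$$
Here $N$ is close to $N_0$, and $R(\varphi)=R(-\varphi)$ is uniformly close to $FF^T$. Therefore $WW^\sim-\Lambda$ is a density of rank $n-k$, and $\Delta+\Lambda$ is a noise density. ∎

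Take $n\geq4$, $r=n-1$ and $k=\lfloor\sqrt n\rfloor$. For almost every model in this open set, the frequency-wise scheme reports at least $\lfloor\sqrt n\rfloor$ relations. By Theorem 1, the finite-order scheme reports the true number, which is one.

### C. Case Study

The gap between the two ranks can be seen by hand. Let $s=(z-z^{-1})/2=i\sin\varphi$ and
$$\Sigma=\begin{bmatrix}2&s&1&1\\-s&2&1&-1\\1&1&2&s\\1&-1&-s&2\end{bmatrix},\qquad \gamma=\sqrt{2+\sin^2\varphi}.$$
The traceless matrix $\Sigma-2I$ has square $\gamma^2I$, and $\gamma<2$. So $\Sigma$ is a positive definite moving-average density, and $\Delta=(2-\gamma)I$ leaves rank two. The off-diagonal $2\times2$ block is invertible, so $\operatorname{mr}(\Sigma)=2$.

Consider any decomposition of rank two, and let $d_j=[\Omega]_{jj}$. Since $\Omega\ge0$ and its off-diagonal block is invertible, its leading block is positive definite. The Schur complement of that block vanishes, which gives
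$$s\,(d_1d_2-\sin^2\varphi)=d_2-d_1+2s.$$
For $\sin\varphi\ne0$, the real and imaginary parts force $d_1=d_2=\gamma$, and then $d_3=d_4=\gamma$.

The polynomial $4z^2\gamma^2=-z^4+10z^2-1$ has simple zeros, so $\gamma$ is not rational. A rational vector $v\ne0$ with $\Sigma v=(2-\gamma)v$ therefore cannot exist. Hence $\operatorname{mr}_f(\Sigma)=3$.

## V. Closed-Form Solutions

A *rational formula* is a diagonal matrix $\Delta(\Sigma)$ whose entries are real rational functions of the entries of $\Sigma\in\mathbb S^n$. We determine how many relations such a formula can produce.

### A. Construction

**Lemma 4.** *If $n\ge2^k-1$, there are a rational formula and a nonempty open set $\mathcal U_k\subset\mathbb S^n_{++}$ on which $\Delta(\Sigma)$ is feasible and $\Sigma-\Delta(\Sigma)$ has corank $k$.*

*Proof.* Surplus variables can be given zero noise and eliminated by a Schur complement. So let $n=2^k-1$. We argue by induction on $k$, and also arrange that $\Delta>0$. For $k=1$, take $\Delta=\Sigma$.

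For $k>1$, write $n=2q+1$, and partition $\Sigma$ and $\Delta$ into blocks of sizes $q+1$ and $q$. Let $v$ be the vector of signed maximal minors of $\Sigma_{21}$, so that $\Sigma_{21}v=0$. Put
$$[\Delta_1]_{jj}=[\Sigma_{11}v]_j/v_j.$$
Then $(v,0)$ is in the kernel of $\Sigma-\Delta$ for every $\Delta_2$. Consequently, $\Sigma-\Delta$ is congruent to the direct sum of a scalar zero and the submatrix
$$\begin{bmatrix}M&N^T\\N&\Sigma_{22}-\Delta_2\end{bmatrix}$$
obtained by deleting the first row and column. Define $\Delta_2$ by applying the formula for $k-1$ to $\Sigma'=\Sigma_{22}-NM^{-1}N^T$.

The conclusion holds on the open set where all $v_j\ne0$, $\Delta_1>0$, $M>0$ and $\Sigma'\in\mathcal U_{k-1}$. To see that this set is nonempty, take $\Sigma_{21}=[\,\mathbf 1\ \ {-I}\,]$ and $\Sigma_{11}=(q+2)I-\mathbf 1\mathbf 1^T$. Then $\Delta_1=I$ and $M=(q+1)I-\mathbf 1\mathbf 1^T>0$. Finally, choose $\Sigma_{22}$ so that $\Sigma'\in\mathcal U_{k-1}$. ∎

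For $k=2$, this is Spearman's formula. The lemma also has a dynamic consequence. A time-reversible process has a real symmetric density. If that density is rational and takes its values in $\mathcal U_k$, the formula gives $k$ finite-order relations, however high the order of the process. Thus high order alone does not rule out additional relations. The odd part of the spectrum is essential in Theorem 1.

### B. Optimality

**Theorem 4.** *Let $1\le k\le n$. A rational formula that is feasible and gives corank at least $k$ on some nonempty open subset of $\mathbb S^n_{++}$ exists if and only if*
$$n\ge2^k-1.$$
*The inequality is necessary even if feasibility is not required.*

We use the following standard facts about Chow groups [18, Propositions 1.8, 1.9 and 14.1, and Chapter 3].

- **(C1)** Restriction to an open subset and pullback to an affine bundle are surjective.
- **(C2)** The zero locus of a transversal section of a vector bundle represents its top Chern class.
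- **(C3)** The Chow ring of the bundle of lines in a vector bundle $\mathcal Q$ is generated over that of the smooth base by $x=c_1(\mathcal O(1))$. The pushforward of a polynomial $f(x)$ is the coefficient of $t^{-1}$ in $f(t)/\prod_i(t+q_i)$, expanded at infinity. Here the $q_i$ are the Chern roots of $\mathcal Q$.

*Proof.* Sufficiency is Lemma 4. Suppose that a formula gives corank at least $k$ on an open set. The relevant minors then vanish identically, so $\Sigma-\Delta(\Sigma)$ has $k$ independent kernel vectors that are rational in $\Sigma$. We show that this makes a certain integer equal to one, and that the integer is even if $n<2^k-1$.

*Step 1: the incidence varieties.* Let $\mathcal A$ be the affine space of complex symmetric $n\times n$ matrices. For lines $\ell_1,\dots,\ell_n\subset\mathbb C^2$, put
$$\mathcal E=\{(v,w)\in\mathbb C^n\times\mathbb C^n:\ (v_j,w_j)\in\ell_j\text{ for all }j\}.$$
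Any two elements of $\mathcal E$ satisfy
$$v^Tw'=w^Tv'.\tag{6}$$

Let $\mathcal B$ be the variety of such lines together with flags $K_1\subset\dots\subset K_k\subset\mathcal E$, where $\dim K_a=a$. It is a tower of projective bundles over $(\mathbb P^1)^n$. By (C3), its Chow ring is generated by
$$x_a=c_1\big((K_a/K_{a-1})^*\big),\qquad y_j=c_1(\ell_j^*),$$
and $y_j^2=0$.

Let $Y_0=\mathcal A\times\mathcal B$. Let $Y_a\subset Y_0$ be the closed set where $\Sigma v=w$ for all $(v,w)\in K_a$. Its image in $\mathcal B$ lies in the open set where $(v,w)\mapsto v$ is injective on $K_a$. Over that set, the equations on $\Sigma$ are affine of constant rank, and they are solvable by (6). Hence $Y_a$ is an affine bundle over an open subset of $\mathcal B$.

*Step 2: the class of $Y_k$.* On $Y_{a-1}$, let $\mathcal N_a\subset\mathbb C^n$ be the annihilator of the $v$-components of $K_{a-1}$. It is the kernel of a surjection $\mathbb C^n\to K_{a-1}^*$. So it has rank $n-a+1$ and total Chern class $\prod_{b<a}(1+x_b)^{-1}$.

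By (6), the map $(v,w)\mapsto\Sigma v-w$ defines a section of $\operatorname{Hom}(K_a/K_{a-1},\mathcal N_a)$. Its zero locus is $Y_a$. To check transversality, let $v^1,\dots,v^a$ be the $v$-components of a basis adapted to the flag at a point of $Y_a$. They are independent. As $\dot\Sigma$ ranges over the symmetric matrices that annihilate $v^1,\dots,v^{a-1}$, the vector $\dot\Sigma v^a$ therefore ranges over all of $\mathcal N_a$.

By (C2), the class of $Y_k$ in $\mathcal A\times\mathcal B$ is
$$c=\prod_{a=1}^kh_{n-a+1}(-x_1,\dots,-x_{a-1},x_a),$$
where $h_d$ is the complete homogeneous symmetric polynomial of degree $d$. Since $\dim\mathcal B=n+\sum_a(n-a)$, we also have $\dim Y_k=\dim\mathcal A+n-k$.

*Step 3: a formula gives degree one.* The lines $\ell_j=\operatorname{span}(1,[\Delta(\Sigma)]_{jj})$ and the rational kernel vectors define a rational section of $Y_k\to\mathcal A$. The closure $\Gamma$ of its image has codimension $n-k$ in $Y_k$, and it maps birationally onto $\mathcal A$.

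By Step 1 and (C1), $[\Gamma]=f(x,y)\cap[Y_k]$ for a homogeneous integer polynomial $f$ of degree $n-k$. Since $\mathcal B$ is projective, we may push this identity forward to $\mathcal A$. It gives
$$\int_{\mathcal B}f\,c=1.\tag{7}$$

*Step 4: parity.* Consider a monomial $x^\mu y_I$ of $f$, where $y_I=\prod_{j\in I}y_j$ and $|\mu|+|I|=n-k$. Put $N=n-|I|$ and $\sigma=t_1^{-1}+\dots+t_k^{-1}$.

Apply (C3) successively to the bundles $\mathcal E/K_{a-1}$, as in [19]. Level $a$ contributes the factor $\prod_{b<a}(t_a-t_b)/\prod_j(t_a-y_j)$. Since $y_j^2=0$,
$$\prod_{a,j}(t_a-y_j)^{-1}=\prod_at_a^{-n}\prod_j(1+y_j\sigma).$$
The signs in $c$ do not matter modulo two. Hence $\int_{\mathcal B}x^\mu y_I\,c$ is congruent modulo two to the coefficient of $t_1^{-1}\cdots t_k^{-1}$ in
$$t^\mu\sigma^N\prod_{a=1}^k\Big(t_a^{-n}\,h_{n-a+1}(t_1,\dots,t_a)\prod_{b<a}(t_a-t_b)\Big).\tag{8}$$

The polynomial $h_{n-a+1}(t_1,\dots,t_a)$ is the quotient in the division of $t_a^n$ by $\prod_{b<a}(t_a-t_b)$. So factor $a$ in (8) equals $1-t_a^{-n}R_a$. The remainder $R_a$ involves only $t_1,\dots,t_a$, and its degree in $t_a$ is at most $a-2$.

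Expand the product. In a term that contains a remainder, let $a$ be the largest index for which $R_a$ occurs. The exponent of $t_a$ in that term is at most
$$\mu_a+a-2-n\le a-k-2\le-2.$$
Such terms do not contribute, and only $t^\mu\sigma^N$ remains.

The required coefficient is therefore that of a monomial of $\sigma^N$ involving all $k$ variables. Write $N=\sum_{e\in E}2^e$ in binary. Then
$$\sigma^N\equiv\prod_{e\in E}\big(t_1^{-2^e}+\dots+t_k^{-2^e}\big)\pmod 2,$$
and each monomial on the right involves at most $|E|$ variables. If $n<2^k-1$, then $|E|<k$. Every monomial of $f$ then contributes an even number to (7), which is a contradiction. ∎

For $k=1,2,3,4,5$, Ledermann's count requires $1,3,6,10,15$ variables, whereas a rational formula requires $1,3,7,15,31$. In particular, the six-variable problem of [13] has no rational solution, but the problem with seven variables has one.

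### C. The Complex-Valued Case

For Hermitian covariances, as considered in [5], [6], a rational formula consists of real rational functions of the real and imaginary parts of the entries.

**Theorem 5.** *For every $n$, no rational formula gives corank at least two on a nonempty open set of Hermitian $n\times n$ matrices.*

*Proof.* Otherwise the relevant minors vanish identically, so the corank is at least two wherever the formula is defined. Choose such points $\Sigma_\nu\to iS$. The kernel of $\Sigma_\nu-\Delta(\Sigma_\nu)$ contains a nonzero vector annihilated by $\mathbf 1^T$. Hence
$$\Sigma_\nu+i\mathbf 1\mathbf 1^T-\Delta(\Sigma_\nu)$$
is singular.

Divide row $j$ by $(1+[\Delta(\Sigma_\nu)]_{jj}^2)^{1/2}$, and pass to a convergent subsequence. The limit is a singular matrix
$$i\operatorname{diag}(\alpha)(S+\mathbf 1\mathbf 1^T)+\operatorname{diag}(\beta),$$
where $\alpha_j,\beta_j$ are real and $\alpha_j^2+\beta_j^2=1$. By (1), its determinant is $\prod_j(i\alpha_j+\beta_j)\neq0$, which is a contradiction. ∎

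## VI. Conclusion and Future Work

Rational solutions to the Frisch-Kalman problem do not follow Ledermann's count. For almost every system in the classes (M1)–(M3) with $r\le n-1$, the finite-order scheme recovers the true number of relations from the exact spectrum, for every noise density. For static data, rational formulas reach exactly $\lfloor\log_2(n+1)\rfloor$ relations on open sets in the real case, and cannot reach two in the complex case.

Three questions remain open here. The first is when the relations themselves, and not only their number, are unique among finite-order models. The second is the smallest number of states that suffices in Theorem 1 when $r<n-1$. The third is how to estimate the finite-order minimum rank from finite samples, for instance by combining an order constraint with the convex relaxation of [6].
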